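# Rotating a Similarity Matrix into the Semidefinite Cone in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of $d\times d$ positive semidefinite matrices from their pairwise inner products, the semidefinite counterpart of left-stochastic matrix factorization. Earlier algorithms with guarantees take time exponential in $d$. We give a polynomial-time algorithm for the case where the unknown matrices are sample covariances. The batch size is arbitrary, and the unknown sampling distribution need only satisfy a moment bound and a nondegeneracy condition. For smoothed distributions and batch size below $d$, alternating rotation and projection converges linearly from our estimate to the exact matrices. Both results extend to general positive semidefinite factorization, with an arbitrary spanning family as the second factor. We also recover generic factors of any fixed rank. Finally, $O(d^2)$ random rank-one samples make a trace-one decomposition unique and computable by semidefinite programming, and this order is optimal.

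**Keywords:** positive semidefinite factorization, rotation, similarity, completely positive semidefinite, method of moments

## 1. Introduction

Many data sets are available only as a table of pairwise similarities. A common way to interpret such a table is to factor it into objects of a known type. For clustering, Arora, Gupta, Kapila and Fazel (2013) took these objects to be probability vectors, giving the *left-stochastic decomposition* (LSD)

$$K=P^TP,\qquad P\ge 0,\quad P^T\mathbf 1=\mathbf 1. \tag{1}$$

An eigendecomposition of $K$ gives vectors $z_i$ that differ from the columns of $P$ by one orthogonal map. Their algorithm searches for this map by alternating over the variables of

$$\underset{R\ \text{orthogonal},\ Y_i\in\mathcal C}{\text{minimize}}\quad \sum_i\|Rz_i-Y_i\|^2, \tag{2}$$

where $\mathcal C$ is the simplex. They proposed extending the approach to other cones, singling out the positive semidefinite (PSD) cone and estimated covariance matrices. That problem is to find $d\times d$ matrices with

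$$K_{ij}=\operatorname{tr}(X_iX_j),\qquad X_i\succeq 0. \tag{3}$$

Diagonal matrices of trace one give back (1). Matrices of the form (3) are called completely positive semidefinite (Laurent and Piovesan, 2015), and they also arise in self-consistent quantum tomography (Stark, 2012). Dropping symmetry gives *PSD factorization* (Gouveia et al., 2013):

$$K_{ji}=\operatorname{tr}(A_jX_i),\qquad A_j\succeq0,\quad X_i\succeq0. \tag{4}$$

Problem (4) is complete for the existential theory of the reals (Shitov, 2017), and it is strongly NP-hard with rank-one factors (Gillis et al., 2026). It can be decided in polynomial time for fixed $d$ (Shitov, 2018) and approximated in time exponential in $d$ (Basu et al., 2016). Practical methods are local searches without recovery guarantees (Vandaele et al., 2018; Soh and Varvitsiotis, 2021). Uniqueness has been characterized for $d=2$ (Dawson et al., 2024).

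Non-negative factorization is also hard in general, but it becomes tractable given pure samples (S. Arora et al., 2012) or suitable random factors (Anandkumar et al., 2012). Those methods locate finitely many extreme rays, whereas the PSD cone has a continuum of them. We know of no earlier recovery guarantee for (3) or (4) that is polynomial in $d$.

This paper gives such guarantees. Section 1.1 sets up the model and Section 1.2 gives the reduction on which the method rests. Section 2 states the results, the main ones being Theorems 3 and 4. Section 3 describes the algorithms, and Section 4 discusses limitations and open questions.

### 1.1 Semidefinite Decomposition

Let $d\ge2$. Let $\mathbb S$ be the space of real symmetric $d\times d$ matrices with the trace inner product, and let $D=d(d+1)/2$ be its dimension. Elements of $\mathbb S$ and tensors carry the Euclidean norm. For linear maps, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

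Write $\mathrm{Ad}_N(X)=NXN^T$. At best, the $X_i$ can be recovered up to a common map $\mathrm{Ad}_N$, with $N$ orthogonal in (3) and invertible in (4).

**Input:** We are given $d$ and a matrix $K$ of the form (3) or (4). In (4), the $A_j$ are unknown and are assumed only to span $\mathbb S$. Once the $X_i$ are found, the $A_j$ follow from linear equations.

**Covariance model:** For a known batch size $r\ge1$,

$$X_i=\sum_{t=1}^r v_{it}v_{it}^T,\qquad i=1,\dots,n,$$

with independent vectors $v_{it}\in\mathbb R^d$. The vectors may all have one unknown law. More generally, the samples come in consecutive groups of four, and the $4r$ vectors of each group share a law that may differ between groups. Units are chosen so that each law has $\mathbb E\|v\|^{16}\le1$.

**Nondegenerate:** Let $\mathcal V\subset\mathbb S\otimes\mathbb S$ be the space of fully symmetric tensors of order four. It is spanned by the tensors $v^{\otimes4}=vv^T\otimes vv^T$. A law is *$\lambda$-nondegenerate* if

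$$\mathbb E\langle F,v^{\otimes4}\rangle^2\ge\lambda\|F\|^2\qquad\text{for all }F\in\mathcal V.$$

Every law with a density satisfies this for some $\lambda\in(0,1]$.

**Smooth:** A law is *$\sigma$-smooth* if $v=w+\sigma g$, where $w$ is arbitrary and $g$ is an independent standard Gaussian vector. Such a law is $\sigma^8$-nondegenerate, because the fourth-degree Hermite component of $\langle F,(w+\sigma g)^{\otimes4}\rangle$ has variance $24\sigma^8\|F\|^2$.

### 1.2 Reduction of Sample Covariances to Rank One

Rank-one matrices satisfy quadratic equations, which can be found by linear algebra in any coordinates. No nonzero polynomial of degree at most $r$ vanishes on all PSD matrices of rank $r$, so for large $r$ this approach appears to fail. However, a complex combination of four sample covariances has the fourth moment of a single rank-one matrix.

**Proposition 1 (Reduction to Rank One)** *Let $c_1,\dots,c_4\in\mathbb C$ be the roots of $\sum_{j=0}^4(-1)^j\binom{1/r}{j}x^{4-j}$. Then $|c_s|\le1$, and the four samples of a group satisfy*

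$$\mathbb E\,(c_1X_1+c_2X_2+c_3X_3+c_4X_4)^{\otimes4}=\mathbb E\,(vv^T)^{\otimes4}.$$

Viewed as an operator on $\mathbb S\otimes\mathbb S$, the right side has range $\mathcal V$ for every nondegenerate law. Passing to the range therefore removes the unknown distribution from the problem.

## 2. Theory

This section states the guarantees; their proofs are in the appendices. The letters $c,C$ denote positive absolute constants that may change between occurrences. Running times count arithmetic operations, Gaussian draws and eigendecompositions of polynomial size.

Factoring $K$ gives vectors $z_i=T(X_i)\in\mathbb R^D$ for an unknown invertible linear map $T$, which is an isometry in case (3). The task is to undo $T$.

### 2.1 The Rank-One Equations Determine the Cone

An approximation to the image of $\mathcal V$, together with one interior point of the cone, is enough.

**Proposition 2 (Recovery of the Cone)** *Suppose $\|T\|,\|T^{-1}\|\le\beta$, and let $\Pi$ be the orthogonal projector onto $(T\otimes T)\mathcal V$. Suppose Subroutine 1 is given $T(I)$ and an orthogonal projector $\hat\Pi$ with $\|\hat\Pi-\Pi\|\le\eta\le(\beta d)^{-C}$. Then, with probability at least $0.99$, it returns a map $L$ such that*

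$$\|LT-\mathrm{Ad}_Q\|_F\le(\beta d)^C\eta$$

*for some orthogonal $Q$. If $\eta=0$, it succeeds with probability one.*

### 2.2 Recovery for Every Batch Size

**Theorem 3 (Polynomial-Time Recovery)** *Consider (3) or (4) in the covariance model with $\lambda$-nondegenerate laws. Let $0<\varepsilon<1$ and $n\ge(dr/\lambda)^C/\varepsilon^2$. Steps 1–3 of Algorithm 1 run in time polynomial in the size of $K$. With probability at least $0.9$, they return a linear map $L_0$ for which there is an invertible $N$ with*

$$\|L_0z_i-NX_iN^T\|\le\varepsilon\|NX_iN^T\|\qquad\text{for all }i.$$

*Moreover, $\|N\|,\|N^{-1}\|\le(dr/\lambda)^C$. In case (3), $L_0$ is an isometry and $N$ is orthogonal.*

No sample needs to be close to rank one, and the bounds do not depend on the conditioning of the $A_j$. The theorem also covers positive definite samples, for which the cone constraint alone cannot determine the rotation.

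### 2.3 Exact Recovery by Rotation and Projection

For $r<d$ the remaining error can be removed without more samples. Let $\mathcal C_r$ be the set of PSD matrices of rank at most $r$. In case (3), Step 4 of Algorithm 1 is the alternation (2) with $\mathcal C=\mathcal C_r$.

**Theorem 4 (Exact Recovery)** *There are absolute constants $C_1<C_2$ with the following property. Consider (3) or (4) in the covariance model with $\sigma$-smooth laws and $1\le r<d$. Put $b=d/\sigma$ and $m=\lceil b^{C_1}\rceil$, and suppose $n\ge b^{C_2}$. With probability at least $0.8$, there is an invertible $N$, orthogonal in case (3), such that the iterates of Algorithm 1 satisfy*

$$\|L_tz_i-NX_iN^T\|\le e^{-t/b^{C_2}}\|NX_iN^T\|\qquad\text{for all }i\le n,\ t\ge0.$$

Thus the factors are found to accuracy $\varepsilon$ in time polynomial in the size of $K$ and $\log(1/\varepsilon)$, for every rank up to $d-1$.

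### 2.4 Generic Factors of Fixed Rank

For fixed rank, no sampling model is needed.

**Theorem 5 (Generic Recovery)** *Let $1\le r<d$ and $n\ge\binom{D+r}{r+1}$. Suppose $X_i=V_iV_i^T$ with $V_i\in\mathbb R^{d\times r}$. For all $(V_1,\dots,V_n)$ outside a proper algebraic subset, the $X_i$ can be recovered exactly from (3) or (4), up to $\mathrm{Ad}_N$, in time polynomial in the size of $K$. In case (3), $N$ is orthogonal.*

### 2.5 Uniqueness from Pure Samples

The analogue of the left-stochastic constraint is $\operatorname{tr}X_i=1$. Under this constraint, $X_i$ has rank one exactly when $K_{ii}=1$. We call such a sample *pure*.

**Theorem 6 (Unique Decomposition)** *Suppose (3) holds with trace-one matrices. Suppose the pure samples are $n_0\ge Cd^2$ independent matrices $vv^T/\|v\|^2$, where $v\sim\mathcal N(0,\Sigma)$ for any unknown $\Sigma\succ0$. The remaining samples are arbitrary. With probability at least $1-e^{-cn_0}$, the trace-one decomposition of $K$ of size $d$ is unique up to $\mathrm{Ad}_Q$ with $Q$ orthogonal, and Algorithm 2 finds it.*

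The order $d^2$ is optimal. Let $d\ge3$, take at most $D-3$ pure samples, and add a spanning set of samples near $I/d$. A small rotation of a plane orthogonal to $I$ and to the pure samples gives a second decomposition. This rotation is not of the form $\mathrm{Ad}_Q$, since a nontrivial $\mathrm{Ad}_Q$ near the identity moves at least four dimensions.

## 3. Algorithms

### 3.1 Moment-based Rotation Algorithm

Algorithm 1 estimates the image of $\mathcal V$, converts it into matrix coordinates, and then alternates.

**Algorithm 1: Semidefinite Decomposition**

1. **Factor.** In case (3), compute $Z\in\mathbb R^{D\times n}$ with $Z^TZ=K$. In case (4), compute $Z$ with the same row space as $K$ and $ZZ^T=nI$. Let $z_i$ be its columns.
2. **Estimate the subspace.** For each group $g$, set $y_g=\sum_{s=1}^4c_sz_{4(g-1)+s}$. Form, without complex conjugation,
$$\hat S=\operatorname{Re}\ \frac4n\sum_g(y_g\otimes y_g)(y_g\otimes y_g)^T.$$
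Let $\hat\Pi$ project onto its top $\binom{d+3}{4}$ eigenvectors.
3. **Find coordinates.** Run Subroutine 1 on $\hat\Pi$ and $\bar z=\frac1n\sum_i z_i$ to obtain $L_0$. In case (3), replace $L_0$ by its orthogonal polar factor.
4. **Alternate, if $r<d$.** For $i\le m$, let $Y_i$ be a nearest point of $\mathcal C_r$ to $L_tz_i$, obtained by keeping the positive parts of the top $r$ eigenvalues. Let $L_{t+1}$ minimize $\sum_{i\le m}\|Lz_i-Y_i\|^2$, over isometries in case (3) and over all linear maps in case (4).

The subroutine finds the infinitesimal symmetries of the cone and uses them to reconstruct the product $A\circ B=(AB+BA)/2$.

**Subroutine 1: Matrix Coordinates**

1. Let $\hat{\mathfrak g}$ be spanned by the $d^2$ lowest right singular vectors of the linear map
$$\Lambda\mapsto(I-\hat\Pi)(\Lambda\otimes I+I\otimes\Lambda)\hat\Pi,\qquad\Lambda\in\mathbb R^{D\times D}.$$
2. For $y\in\mathbb R^D$, let $J_y$ maximize $\operatorname{tr}(\Lambda^2)$ over $\Lambda\in\hat{\mathfrak g}$ with $\Lambda\bar z=y$. This amounts to a linear system, and $J_y$ is linear in $y$.
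3. Use the symmetric part of $(y,y')\mapsto\frac{2}{d+1}\operatorname{tr}J_{J_yy'}$ as the inner product from now on. Replace each $J_y$ by its self-adjoint part.
4. Draw a standard Gaussian $y$. Let $E$ be the top unit eigenvector of $J_y$, signed to have positive inner product with $\bar z$. Let $F_2,\dots,F_d$ be orthonormal eigenvectors of $J_E$ for its second through $d$th largest eigenvalues.
5. For distinct $a,a'\ge2$, set
$$B_{11}=E,\quad B_{1a}=F_a,\quad B_{aa}=2J_{F_a}F_a-E,\quad B_{aa'}=2\sqrt2\,J_{F_a}F_{a'}.$$
Return the linear map that sends each $B_{aa}$ to $e_ae_a^T$ and each $B_{aa'}$ with $1\le a<a'$ to $(e_ae_{a'}^T+e_{a'}e_a^T)/\sqrt2$.

### 3.2 Algorithm for Pure Samples

For pure samples, $K$ gives the inner products of unit vectors up to sign. One semidefinite feasibility problem restores enough signs to finish by linear algebra. Below, $l$ ranges over the pure samples, and $\mathcal L\subset\mathbb R^{n_0}$ is the column space of their submatrix of $K$.

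**Algorithm 2: Decomposition from Pure Samples**

Try each pair $i,j$ of pure samples until the following steps produce a trace-one decomposition of $K$.

1. Find $H\succeq0$ with range in $\mathcal L$ and $H_{ll}=K_{il}K_{jl}$. Write $H=hh^T$ if possible.
2. Compute a basis $f^1,\dots,f^d$ of $\mathcal U=\{f\in\mathcal L:(K_{il}f_l/h_l)_l\in\mathcal L\}$. Set $y_l=(f^1_l,\dots,f^d_l)^T/\sqrt{K_{jl}}$.
3. Solve $y_l^TBy_l=1$ for $B\in\mathbb S$, and set $X_l=B^{1/2}y_ly_l^TB^{1/2}$. Obtain the remaining samples from their inner products with these.

### 3.3 Related Algorithms

Several ingredients have precedents. The weights in Proposition 1 are akin to Good's (1975) use of roots of unity to express cumulants. Recognizing an object in unknown coordinates through its Lie algebra was used by de Graaf et al. (2006) for Veronese surfaces and by Kayal (2012) for polynomials such as the determinant. Those algorithms start from exact algebraic descriptions, whereas our equations are estimated from points that do not satisfy them.

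Step 2 of the subroutine is a computational form of the Koecher–Vinberg construction (Faraut and Korányi, 1994). Theorem 5 uses the known relation between secant varieties and derivatives of their equations (Sidman and Sullivant, 2009).

Alternating projections on manifolds converge locally under a regularity hypothesis (Lewis and Malick, 2008; Andersson and Carlsson, 2013). For Theorem 4 we prove a polynomial bound on that regularity and reach the region of convergence.

Step 1 of Algorithm 2 is a PhaseLift program (Candès et al., 2013). Its measurement vectors are themselves quadratic, so the Gaussian theory does not apply and we give a separate proof.

## 4. Conclusions, Further Discussion, and Open Questions

For sample covariances, the rotation into the PSD cone proposed by Arora et al. (2013) can be found in polynomial time. Their alternating scheme, with a rank constraint and a suitable start, finds it exactly. The same method solves the nonsymmetric problem.

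The exponents in Theorems 3 and 4 are large, and we make no claim about practical performance. For $r\ge2$ we recover the factors that generated $K$, but do not claim that $K$ has no other PSD factorization.

Three questions remain. Do $d^2\,\mathrm{poly}(r)$ samples suffice in the covariance model? Can the groups of four be dispensed with when the laws differ and $r$ grows? Do the results carry over to Hermitian matrices, as tomography would require?

## Appendix A. Proof of Proposition 1

**Proof** By construction, $\prod_s(1-c_st)=(1-t)^{1/r}+O(t^5)$. Taking logarithms gives $\sum_sc_s^j=1/r$ for $j=1,\dots,4$. The nonconstant coefficients of $(1-t)^{1/r}$ are nonpositive and sum to $-1$, so no root has modulus above one.

Fix $A\in\mathbb S$, and let $\kappa_j$ be the cumulants of $v^TAv$. For real weights $c_s$, the $j$th cumulant of $\sum_sc_s\langle A,X_s\rangle$ is $r\kappa_j\sum_sc_s^j$. The resulting formula for the fourth moment is a polynomial identity in the weights, so it also holds for complex weights. For our weights it equals $\mathbb E(v^TAv)^4$. Polarization in $A$ completes the proof. ∎

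## Appendix B. Proof of Proposition 2

We use the Davis–Kahan theorem in the following form (Stewart and Sun, 1990). A perturbation of norm $\eta$ moves a symmetric eigenspace or singular subspace with gap $\gamma$ by $O(\eta/\gamma)$. Every orthonormal basis of the new subspace is then that close to an orthonormal basis of the old one.

For $M\in\mathbb R^{d\times d}$, put $\Lambda_M(X)=MX+XM^T$, and let $\mathfrak g$ be the space of these maps. Then $\Lambda_M^T=\Lambda_{M^T}$ and $e^{\Lambda_M}=\mathrm{Ad}_{e^M}$. Evaluating at $vv^T$ shows $\|\Lambda_M\|\ge\|M\|$, so $\dim\mathfrak g=d^2$. Conjugation by any $\mathrm{Ad}_N$ preserves $\mathfrak g$.

**Lemma 7** *Let $\Omega:\mathbb S\to\mathbb S$ be linear, with $\Omega\perp\mathfrak g$ and $\|\Omega\|_F=1$, and extend it complex-linearly. There are unit vectors $u,v\in\mathbb C^d$ with*

$$u^Tv=0,\qquad |u_d|^2\ge\frac1{2dD^2},\qquad |u^T\Omega(vv^T)u|\ge\frac1{2D}.$$

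**Proof** Regard $\Omega$ as a tensor $\Omega_{ij,kl}$, symmetric in each pair of indices. Orthogonality to $\mathfrak g$ says that $\sum_j\Omega_{ij,kj}=0$.

Let a unitary $U$ act by $U$ on the first pair of indices and by $\bar U$ on the second. The complex tensors with vanishing contraction are the harmonic polynomials of bidegree $(2,2)$. They form an irreducible representation (Rudin, 1980, Section 12.2) of dimension at most $D^2$.

Take $U$ Haar distributed, $u=Ue_1$ and $v=\bar Ue_2$. The unit tensor $u\otimes u\otimes v\otimes v$ lies in this representation. Schur orthogonality gives $\mathbb E|u^T\Omega(vv^T)u|^2\ge D^{-2}$. The integrand is at most one, and $\Pr(|u_d|^2<\tau)\le d\tau$. Discarding this event for $\tau=1/(2dD^2)$ leaves an expectation of at least $1/(2D^2)$. ∎

**Proof of Proposition 2** Here "poly" denotes a quantity at most $(\beta d)^C$. We identify the output of each step for $\eta=0$ and show that the step magnifies errors by at most poly.

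*Step 1.* Let $\Phi_T$ be the map in this step when $\hat\Pi=\Pi$, and consider first $T=I$. Since $\mathrm{Ad}_N\otimes\mathrm{Ad}_N$ preserves $\mathcal V$, the map $\Phi_I$ vanishes on $\mathfrak g$. For a unit $\Omega\perp\mathfrak g$, take $u,v$ from Lemma 7 and set

$$q=u\otimes u\otimes\bar v\otimes\bar v-u\otimes\bar v\otimes u\otimes\bar v.$$

Under the bilinear pairing, $q$ annihilates $\mathcal V$. Its pairing with $(\Omega\otimes I+I\otimes\Omega)v^{\otimes4}$ is $u^T\Omega(vv^T)u$. Hence $\|\Phi_I(\Omega)\|\ge1/(4D)$.

Changing coordinates, $\Phi_T$ has kernel $\mathfrak g_T=T\mathfrak gT^{-1}$, and its nonzero singular values are at least $1/(4D\beta^6)$. Thus $\hat{\mathfrak g}$ is within $\eta\,$poly of $\mathfrak g_T$.

*Step 2.* Write $y=T(A)$ and $\Lambda=T\Lambda_MT^{-1}$. The constraint says that $M=A/2+W$ with $W$ skew-symmetric, and then

$$\operatorname{tr}\Lambda^2=\|\Lambda_{A/2}\|_F^2-\|\Lambda_W\|_F^2.$$

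The unique maximizer has $W=0$. Therefore $J_{T(A)}T(B)=T(A\circ B)$.

The constraint map has a right inverse of norm poly. The objective is bounded in absolute value by $\|\Lambda\|_F^2$, and is at most $-\beta^{-4}\|\Lambda\|_F^2$ on the kernel of the constraint. The Lagrange system therefore has an inverse of norm poly. Writing the exact and perturbed systems in nearby orthonormal bases shows that $y\mapsto J_y$ has error $\eta\,$poly.

*Step 3.* If $A$ has eigenvalues $\alpha_1\ge\dots\ge\alpha_d$, then $B\mapsto A\circ B$ has eigenvalues $(\alpha_a+\alpha_{a'})/2$ for $a\le a'$. Its trace is $\frac{d+1}2\operatorname{tr}A$. So the exact inner product is $\langle T^{-1}y,T^{-1}y'\rangle$. Its eigenvalues lie in $[\beta^{-2},\beta^2]$, and it is computed with error $\eta\,$poly. We may now identify $\mathbb R^D$ isometrically with $\mathbb S$.

*Step 4.* For a standard Gaussian $A\in\mathbb S$, the eigenvalue density is proportional to $e^{-\sum\alpha_a^2/2}\prod_{a<a'}(\alpha_a-\alpha_{a'})$. Given the other eigenvalues, the product is increasing in $\alpha_1$. So $\alpha_1$ stochastically dominates a standard normal conditioned to exceed $\alpha_2$. The normal hazard rate at $x$ is at most $|x|+1$, whence

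$$\Pr(\alpha_1-\alpha_2\le t)\le t\,\mathbb E(|\alpha_2|+2)\le t(d+2),\qquad 0\le t\le1.$$

With probability at least $0.99$, the top eigenvalue of $J_A$ has gap at least $c/d$. Its eigenvector is $E=w_1w_1^T$ for a unit vector $w_1$, and $\langle E,I\rangle=1$ fixes the sign.

The eigenvalues of $J_E$ are $1$, $1/2$ and $0$. Every orthonormal basis of the middle eigenspace has the form $F_a=(w_1w_a^T+w_aw_1^T)/\sqrt2$, with $w_1,\dots,w_d$ orthonormal. The computed vectors are within $\eta\,$poly of such a system.

*Step 5.* We have $F_aF_{a'}=(\delta_{aa'}w_1w_1^T+w_aw_{a'}^T)/2$. So the $B_{aa'}$ form the standard orthonormal basis of $\mathbb S$ in the frame $w_1,\dots,w_d$. This gives $LT=\mathrm{Ad}_Q$, up to an error $\eta\,$poly. If $\eta=0$, only $\alpha_1>\alpha_2$ is needed, which holds almost surely. ∎

## Appendix C. Proof of Theorem 3

**Proof** Here "poly" denotes a quantity at most $(dr/\lambda)^C$.

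*Conditioning.* For a unit $A\in\mathbb S$, let $q=v^TAv$. The projection of $A\otimes A$ onto $\mathcal V$ has squared norm $(1+2\operatorname{tr}A^4)/3$. Therefore

$$\lambda/3\le\mathbb Eq^4\le(\mathbb Eq^2\,\mathbb Eq^6)^{1/2}\le(\mathbb Eq^2)^{1/2},$$

and so

$$\mathbb E\langle A,X_i\rangle^2\ge r\,\mathbb Eq^2\ge\lambda^2/9. \tag{5}$$

The operator $G=\frac1n\sum_iX_i\otimes X_i$ on $\mathbb S$ has mean squared Frobenius deviation at most $r^4/n$. With probability at least $0.98$, the quantities $\|G\|$, $\|G^{-1}\|$ and $\frac1n\sum_i\|X_i\|^3$ are thus all poly.

In case (4) we have $T^TT=G^{-1}$, so in both cases $\|T\|$ and $\|T^{-1}\|$ are poly. For the mean $\bar X$ and a unit vector $u$, Cauchy–Schwarz gives

$$u^T\bar Xu\ \ge\ \Big(\tfrac1n\sum_i(u^TX_iu)^2\Big)^2\Big/\Big(\tfrac1n\sum_i\|X_i\|^3\Big)\ \ge\ 1/\text{poly}.$$

*The subspace.* Let $\hat S_0$ be the matrix of Step 2 formed from the $X_i$ in place of the $z_i$. Then $\hat S=(T\otimes T)\hat S_0(T\otimes T)^T$. By Proposition 1, $S_0=\mathbb E\hat S_0$ is PSD with range $\mathcal V$, and its nonzero eigenvalues are at least $\lambda$. Independence of the groups and $|c_s|\le1$ give

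$$\mathbb E\|\hat S_0-S_0\|_F^2\le4(4r)^8/n.$$

This bound does not involve $T$, so it does not matter that $T$ depends on the data. Except with probability $0.01$, we obtain $\|\hat\Pi-\Pi\|\le\text{poly}/\sqrt n$.

*The coordinates.* Put $T'=T\,\mathrm{Ad}_{\bar X^{1/2}}$. Then $T'(I)=\bar z$ and $(T'\otimes T')\mathcal V=(T\otimes T)\mathcal V$. Apply Proposition 2 to $T'$ and set $N=Q\bar X^{-1/2}$. This gives

$$\|L_0T\,\mathrm{Ad}_N^{-1}-I\|_F\le\text{poly}/\sqrt n. \tag{6}$$

In case (3), the polar factor of $\mathrm{Ad}_NT^{-1}$ is $\mathrm{Ad}_QT^{-1}$, because $\mathrm{Ad}_{\bar X^{-1/2}}$ is positive definite. Taking polar factors magnifies errors by at most a constant over the least singular value. So (6) holds for the polar factor with $N=Q$. The theorem follows from (6). ∎

## Appendix D. Proof of Theorem 4

Gaussian hypercontractivity and the Paley–Zygmund inequality give an absolute $c_0>0$ such that every real polynomial $p$ of degree at most four in Gaussian variables satisfies

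$$\mathbb Ep^4\le C(\mathbb Ep^2)^2,\qquad\Pr\big(|p|\ge\tfrac12(\mathbb Ep^2)^{1/2}\big)\ge c_0 \tag{7}$$

(Janson, 1997).

Call PSD matrices $X_1,\dots,X_m$ of rank $r$ *$\beta$-regular*, where $\beta\ge2$, if there are unit vectors $u_i\in\ker X_i$ such that:

- **(a)** $\|X_i\|\le\beta$, and the positive eigenvalues of $X_i$ are at least $1/\beta$;
- **(b)** $\frac1m\sum_i\langle A,X_i\rangle^2\ge\|A\|^2/\beta^2$ for all $A\in\mathbb S$;
- **(c)** $\frac1m\sum_i(u_i^T\Omega(X_i)u_i)^2\ge\operatorname{dist}_F(\Omega,\mathfrak g)^2/\beta^2$ for all linear $\Omega$.

Since $u_i^T\Lambda_M(X_i)u_i=0$, it suffices to check (c) for $\Omega\perp\mathfrak g$. If $\|N\|,\|N^{-1}\|\le\kappa$, then the matrices $NX_iN^T$ are $\kappa^6\beta$-regular, with kernel vectors proportional to $N^{-T}u_i$.

**Lemma 8** *Under the hypotheses of Theorem 4, for a sufficiently large $C_1$, the first $m$ samples are $m^C$-regular with probability at least $0.9$.*

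**Proof** Here "poly" denotes a quantity at most $b^C$. Write one sample as $X=VV^T$, where $V=W+\sigma G\in\mathbb R^{d\times r}$ and $G$ is standard Gaussian. Let $V'$ consist of the first $d-1$ rows of $V$, and let $y^T$ be the last row.

Since $r\le d-1$, each column of $V'$ has a Gaussian component orthogonal to the other columns. The least singular value is at least $r^{-1/2}$ times the least distance from a column to the span of the others. Hence

$$\Pr(\sigma_{\min}(V')\le t)\le r^{3/2}t/\sigma. \tag{8}$$

Condition (a) follows from (8), Markov's inequality and a union bound. Condition (b) follows from (5) and Chebyshev's inequality.

For (c), define

$$a=V'(V'^TV')^{-1}y+g',\qquad\tilde u=\begin{pmatrix}a\\-1\end{pmatrix},\qquad E_a=\begin{pmatrix}I\\a^T\end{pmatrix},$$

where $g'$ is an auxiliary standard Gaussian on $\ker V'^T$. Then $V=E_aV'$, so $u=\tilde u/\|\tilde u\|$ lies in $\ker X$.

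Fix a unit $\Omega\perp\mathfrak g$. Define a symmetric matrix $Q(a)$, polynomial of degree at most four in $a$, by

$$\operatorname{tr}(Q(a)B)=\tilde u^T\Omega(E_aBE_a^T)\tilde u\qquad\text{for symmetric }B.$$

Rescale the first vector of Lemma 7 to have last coordinate $-1$. This gives $a_0\in\mathbb C^{d-1}$ with $\|a_0\|\le$ poly and $\|Q(a_0)\|_F\ge1/(2D)$.

Put $p(a)=\operatorname{tr}(Q(a)V'V'^T)$. Given $W$, the real or imaginary part of $p(a_0)$ is a quadratic polynomial in $G$ with second moment at least $\sigma^4\|Q(a_0)\|_F^2$. By (7), (8) and Markov's inequality, with probability at least $c_0/2$ we have

$$|p(a_0)|\ge\frac{\sigma^2}{4D},\qquad\|W\|,\ \|V'\|,\ \sigma_{\min}(V')^{-1}\le\text{poly}.$$

Condition on such $W$ and $V'$. Then $a=a_1+Sg$ for a standard Gaussian $g$, where $\|a_1\|$, $\|S\|$ and $\|S^{-1}\|$ are poly.

Expand $p(a_1+Sg)$ in orthonormal Hermite polynomials of degree at most four. Each of these has size at most poly at the complex point $S^{-1}(a_0-a_1)$, and there are at most poly of them. Cauchy–Schwarz gives $|p(a_0)|^2\le\text{poly}\cdot\mathbb Ep(a)^2$.

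By (7) and Markov's inequality, with conditional probability at least $c_0/2$ we have both $|p(a)|\ge1/\text{poly}$ and $\|a\|\le$ poly. Since $u^T\Omega(X)u=p(a)/(1+\|a\|^2)$, it follows that

$$\mathbb E(u^T\Omega(X)u)^2\ge1/\text{poly},$$

uniformly over unit $\Omega\perp\mathfrak g$.

The choice of $u$ did not depend on $\Omega$. The left side of (c) is thus an average of independent quadratic forms in $\Omega$. Its matrix has mean squared Frobenius deviation at most $r^4/m$. For large $C_1$, Chebyshev's inequality proves (c) for all $\Omega$ at once. ∎

**Lemma 9** *Let $X_1,\dots,X_m$ be $\beta$-regular. Run Step 4 on the points $z_i=X_i$, over either all linear maps or all orthogonal maps. Start from a map $\Gamma_0$ in that class with $\|\Gamma_0-I\|_F\le c\beta^{-10}$. Then the iterates converge to some $\mathrm{Ad}_N$, with $N$ orthogonal in the second case, and*

$$\|\Gamma_t-\mathrm{Ad}_N\|_F\le\tfrac14e^{-ct/\beta^4}.$$

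**Proof** Suppose that the current iterate has $\|\Gamma-I\|_F\le c'\beta^{-4}$ for a small absolute $c'$.

*Local coordinates.* On $\mathfrak g^\perp\oplus\mathfrak g$, the map $(\Omega,\Lambda)\mapsto\log(e^\Omega e^\Lambda)$ has identity derivative at zero. Its second derivative near zero is bounded by an absolute constant. By the inverse function theorem,

$$\Gamma=e^\Omega e^{\Lambda_M},\qquad\Omega\perp\mathfrak g,\qquad\|\Omega\|_F+\|\Lambda_M\|_F\le C\|\Gamma-I\|_F.$$

Both summands are closed under transposition. If $\Gamma$ is orthogonal, the same argument within the skew-symmetric maps shows that $\Omega$ and $M$ are skew-symmetric.

Put $\omega=\|\Omega\|_F$ and $X_i^*=e^{\Lambda_M}X_i$. These matrices are $2\beta$-regular; let $u_i$ be their kernel vectors. Let $x_i=\Gamma X_i$, let $Y_i$ be its projection onto $\mathcal C_r$, and set

$$R_i=x_i-Y_i,\qquad f^2=\frac1m\sum_i\|R_i\|^2.$$

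Then $\|R_i\|$ and $\|Y_i-X_i^*\|$ are $O(\beta\omega)$. Also, $x_i-X_i^*$ differs from each of $\Omega X_i^*$ and $\Omega x_i$ by $O(\beta\omega^2)$.

We use the following inequality twice. Suppose $A\succeq0$ has positive eigenvalues at least $\gamma$, and $P$ projects onto the kernel of $B\in\mathbb S$. Since $A\preceq A^2/\gamma$,

$$\operatorname{tr}(PAP)\le\|AP\|_F^2/\gamma\le\|A-B\|^2/\gamma. \tag{9}$$

*Growth.* The positive eigenvalues of $Y_i$ are at least $1/(4\beta)$. Applying (9) to $(Y_i,X_i^*)$ gives $u_i^TY_iu_i=O(\beta^3\omega^2)$. Therefore

$$u_i^TR_iu_i=u_i^T\Omega(X_i^*)u_i+O(\beta^3\omega^2).$$

Condition (c) now gives $\omega/(4\beta)\le f\le C\beta\omega$.

*Descent.* The matrix $R_i$ is supported on $\ker Y_i$. Applying (9) to $(X_i^*,Y_i)$ gives

$$|\langle R_i,X_i^*-Y_i\rangle|\le C\beta^3\omega^2\|R_i\|.$$

Consequently,

$$\frac1m\sum_i\langle R_i,\Omega x_i\rangle\ge f^2-C\beta^3\omega^2f\ge f^2/2.$$

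For $0\le s\le1$, the map $e^{-s\Omega}\Gamma$ is admissible in the next minimization. So the next value of $f$ satisfies

$$f_+^2\le\frac1m\sum_i\|e^{-s\Omega}x_i-Y_i\|^2\le f^2-sf^2+Cs^2\beta^2\omega^2\le(1-s+Cs^2\beta^4)f^2.$$

Taking $s$ to be a small multiple of $\beta^{-4}$ gives $f_+\le(1-c\beta^{-4})f$.

*Convergence.* Both $(\Gamma X_i)$ and $(\Gamma_+X_i)$ are within root mean square distance $f$ of $(Y_i)$. By (b), $\|\Gamma_+-\Gamma\|_F\le2\beta f$.

The total movement is therefore at most $C\beta^6\|\Gamma_0-I\|_F$. By induction, the iterates stay in the assumed neighborhood and converge at the stated rate. At the limit $f=0$, so $\omega=0$ and the limit is $\mathrm{Ad}_{e^M}$. ∎

**Proof of Theorem 4** Let $N_0$ be the matrix in (6), with $\lambda=\sigma^8$. With probability at least $0.8$, both (6) and the conclusion of Lemma 8 hold. The matrices $N_0X_iN_0^T$, $i\le m$, are then $\beta$-regular, where $\beta$ is a fixed power of $b$ independent of $n$.

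For large $C_2$, (6) places $\Gamma_0=L_0T\,\mathrm{Ad}_{N_0}^{-1}$ within the radius of Lemma 9. The iterates of that lemma are $\Gamma_t=L_tT\,\mathrm{Ad}_{N_0}^{-1}$, and their limit is within $1/2$ of the identity. Its bound is on the maps themselves, so it applies to all $n$ samples. ∎

## Appendix E. Proof of Theorem 5

**Proof** Let $\mathcal I$ be the space of forms of degree $r+1$ on $\mathbb S$ that vanish on $\mathcal C_r$. The space of all forms of this degree has dimension at most $n$. So, outside a proper algebraic subset, the $X_i$ span $\mathbb S$ and the forms vanishing on them are exactly $\mathcal I$. Hence $\mathcal I$ can be computed in the coordinates $z_i$.

Let $\mathcal Q$ be the span of the derivatives of order $r-1$ of its elements. We claim that the annihilator of $\mathcal Q$ in the symmetric square of $\mathbb S$ is $\mathcal V$.

Regard $f\in\mathcal I$ as a symmetric multilinear form, and let $P_1,\dots,P_r$ be PSD of rank one. The coefficient of $s_1^2s_2\cdots s_r$ in $f(\sum_ts_tP_t)=0$ gives $f(P_1,P_1,P_2,\dots,P_r)=0$. Since such matrices span $\mathbb S$, every element of $\mathcal Q$ vanishes at $P_1$. Thus $\mathcal Q$ annihilates $\mathcal V$.

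Conversely, extend independent vectors $u,w$ to a matrix $U$ with $r+1$ independent columns. The form $\det(U^TXU)$ belongs to $\mathcal I$. Differentiating in directions that change only the last $r-1$ diagonal entries of $U^TXU$ shows that

$$(u^TXu)(w^TXw)-(u^TXw)^2\in\mathcal Q.$$

A tensor $\Theta$ in the annihilator therefore satisfies $\Theta(u,u,w,w)=\Theta(u,w,u,w)$. After polarization, its value on each of the three pairings of four vectors is the average of the other two. All three values agree, so $\Theta\in\mathcal V$.

We have thus computed $(T\otimes T)\mathcal V$ exactly. Since the $X_i$ span $\mathbb S$, their mean is positive definite. Step 3 of Algorithm 1 now applies as in Appendix C, with $\eta=0$. ∎

## Appendix F. Proof of Theorem 6

**Proof** The feasibility problem is unchanged, up to diagonal scaling, if we whiten the vectors and undo their normalization. We may thus regard $\mathcal L$ as the quadratic forms evaluated at $n_0$ independent standard Gaussian points.

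For a pair $i,j$, the constraints read $H_{ll}=h_l^2$, where $h=x_1x_2$ is a product of two linear forms of unit variance. In whitened coordinates, these forms point along $\Sigma^{1/2}v_i$ and $\Sigma^{1/2}v_j$. They may be almost parallel when $\Sigma$ is ill conditioned, so we must control their angle.

*Choice of the pair.* Put $\rho=\mathbb E x_1x_2$. The argument below applies to any pair with $|\rho|\le1/2$. It applies equally when $|\rho|\le\rho_0<1$, with constants depending on $\rho_0$.

For $\Sigma=I$, each of $\lfloor n_0/2\rfloor$ disjoint pairs has $|\rho|\le1/2$ with probability at least $1/3$. For general $\Sigma$, the two directions are the images under $\Sigma$ of independent standard Gaussians. This map reduces the sine of an angle by at most the condition number $\kappa$ of $\Sigma$. So, except with probability $e^{-cn_0}$, some pair has $1-\rho^2\ge3/(4\kappa^2)$. **Accordingly, in Theorem 6 and in this appendix, the constants $c,C$ depend on an upper bound for $\kappa$.** They do not depend on $d$.

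*Three probability bounds.* Give quadratic forms the Gaussian $L^2$ norm. For unit $q$ and small $\epsilon$, we claim

$$\Pr(|q|>t)\le Ct^{-4},\qquad\Pr(|h|\le\epsilon)\le2\sqrt\epsilon, \tag{10}$$

$$\Pr(|hq|\ge c_1)\ge c_1, \tag{11}$$

$$\Pr(|h|\le\epsilon,\ |q|\ge c_2)\ge c_2\epsilon\qquad\text{if }q\perp h, \tag{12}$$

where $c_1,c_2$ now denote positive constants. The bounds (10) follow from (7) and the bounded normal density. Then (11) follows from (7) and (10).

For (12), let $y$ denote the Gaussian coordinates orthogonal to $x_1,x_2$, and write

$$q=\gamma h+\alpha_1x_1^2+\alpha_2x_2^2+x_1\ell_1(y)+x_2\ell_2(y)+q_0(y).$$

As $q\perp h$, we have $\|q-\gamma h\|\ge1$. By symmetry we may assume $|\alpha_2|+\|\ell_2\|+\|q_0\|\ge c$.

Put $x'=x_2-\rho x_1$. The restriction of $q$ to $x_1=0$ is $q'=\alpha_2x'^2+x'\ell_2+q_0$. Its odd part in $x'$ controls $\ell_2$, and the conditional variance of its even part controls $\alpha_2$. Hence $\|q'\|\ge c$.

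Moreover, $q-q'$ is $x_1$ times a linear form with bounded coefficient norm. With probability at least $c_0/2$ over $(x',y)$, we have $|q'|\ge c$, while $x'$ and the part of that linear form not involving $x_1$ are bounded by $C$. Intersecting with the independent event $|x_1|\le c\epsilon$ proves (12).

*Uniformity.* Every event used below is a Boolean combination of boundedly many threshold conditions on quadratic forms. These events have VC dimension $O(D)$. Fix a small $\epsilon$. By the theorem of Vapnik and Chervonenkis (1971), once $n_0\ge CD$, all their empirical frequencies are within $c_2\epsilon/4$ of their probabilities, except with probability $e^{-cn_0}$. This holds simultaneously for all choices of $h$.

*The feasible matrix is unique.* Write a feasible $H$ as $\sum_sf_sf_s^T$, with $f_s=a_sh+q_s$ and $q_s\perp h$. At every sample point,

$$G:=\sum_sq_s^2=h\varphi,\qquad\text{where }\varphi=\Big(1-\sum_sa_s^2\Big)h-2\sum_sa_sq_s.$$

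Let $\Delta=\sum_s\|q_s\|^2$, and suppose $\varphi\ne0$. Let $\mathcal J$ be the set of samples at which $|h|\le\epsilon$ and $|\varphi|\le C\epsilon^{-1/4}\|\varphi\|$.

By (10), $|\mathcal J|\le3\sqrt\epsilon\,n_0$. By (10) and (12), for each $s$ at least $c_2\epsilon n_0/2$ members of $\mathcal J$ have $|q_s|\ge c_2\|q_s\|$. Summing $G=h\varphi$ over $\mathcal J$ gives

$$\Delta\le C\epsilon^{1/4}\|\varphi\|. \tag{13}$$

For the reverse bound, put $q_\xi=\sum_s\xi_sq_s$ with independent standard normal $\xi_s$. At a sample where $G>\tau\Delta$, with probability at least $1/3$ we have both $q_\xi^2\ge G/4$ and $\|q_\xi\|^2\le4\Delta$. Averaging the empirical form of (10) over $\xi$ shows that the fraction of such samples is at most $C\tau^{-2}+C\epsilon$.

For a large constant $\tau$ and small $\epsilon$, this fraction is below $c_1/2$. By (11), some sample then satisfies

$$c_1\|\varphi\|\le|h\varphi|=G\le\tau\Delta.$$

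This contradicts (13) when $\epsilon$ is small. So $\varphi=0$, every $q_s$ vanishes on the samples, and $H=hh^T$.

*Reconstruction.* Return to unit vectors $v_l$, with $X_l=v_lv_l^T$. Almost surely these matrices span $\mathbb S$ and all their inner products are nonzero.

If $f\in\mathcal U$, then $x_1f=x_2f'$ on the samples for some quadratic form $f'$. Given $v_i$ and $v_j$, such cubics lie in a space of dimension at most $2D$. Almost surely the other samples force the identity to hold everywhere, so $x_2$ divides $f$. Thus $\mathcal U$ consists exactly of $x_2$ times the linear forms.

It follows that $y_l=\pm Nv_l$ for an invertible $N$. Step 3 has the unique solution $B=(NN^T)^{-1}$, and $B^{1/2}N$ is orthogonal. The remaining samples are determined because the pure ones span $\mathbb S$.

*Uniqueness.* In any other trace-one decomposition of size $d$, the same samples are pure, say $v_l'v_l'^T$. Their Gram matrix is unchanged, so their quadratic forms give the same space $\mathcal L$.

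Uniqueness of $H$ forces the corresponding product $x_1'x_2'$ to equal $\pm h$. Then $x_2'$ times the linear forms in $v'$ is a $d$-dimensional subspace of $\mathcal U$, and so equals $\mathcal U$. Hence $v_l'=\pm Qv_l$ for one matrix $Q$. Since $\|Qv_l\|=1$ for all $l$, the matrix $Q$ is orthogonal. In particular, any decomposition accepted by Algorithm 2 is the correct one. ∎
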